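# Finite-Time Blow-Up of Interpolated Discrepancy Data Assimilation for Burgers' Equation with Cubic Splines on Clustered Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observing networks are rarely uniform. Interpolated Discrepancy Data Assimilation (IDDA), introduced by Wu, Godinez, Gyrya, and Hyman, evaluates the nonlinear term of a PDE at a state corrected by interpolated observations. We ask whether the assimilated solution must exist for all time, and show that it need not. We take the viscous Burgers equation on an interval, exact data from two sensors sufficiently close to the walls, and natural cubic spline interpolation. For every viscosity, nudging strength, and reference solution, a nonempty open set of initial guesses blows up at a finite time $T$, with error of exact order $(T-t)^{-1}$. The zero initial guess also blows up for an explicit reference flow of sufficiently large amplitude. Reflection gives symmetric blow-up solutions on arbitrarily fine periodic networks of sensor pairs with a fixed mesh ratio. In contrast, with piecewise linear interpolation and positive nudging, the Burgers scheme is global and has an absorbing ball on every periodic network.

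## 1. Introduction

A forecast model is kept near the true state by correcting it with scattered measurements. Before asking how fast such a correction works, one needs to know that the corrected model still has a solution. This is usually easy when the observations enter as a linear forcing. It is less clear when they enter the nonlinearity, whose structure is what keeps the physical solution bounded.

For additive nudging, Azouani, Olson, and Titi (AOT) [1] proved convergence for the two-dimensional Navier–Stokes equations under resolution conditions that do not involve the initial guess. A general semilinear theory is given in [6]. Insertion of observed Fourier modes into the nonlinearity was analyzed by Olson and Titi [17]. Global well-posedness of several coupled versions of their scheme is proved in [3], and its relation to strong nudging is studied in [2].

Wu, Godinez, Gyrya, and Hyman [20] proposed IDDA, which inserts interpolated point data into the nonlinearity. They prove exponential convergence under a Lipschitz assumption, which they motivate by the absorbing sets of the underlying PDEs. They list clustered observations as a topic for further study. The assimilated state, however, solves a different equation from the physical state. This suggests a question: *can IDDA itself develop a singularity, with a perfect model and exact data?*

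We show that it can, for the viscous Burgers equation with cubic splines on clustered sensors. A shock that reaches a tight cluster produces a large spline. The spline launches a stronger shock toward the next cluster, and the travel times form a convergent series.

The failures of data assimilation that we know of are of other kinds. Nudging can fail to recover non-dissipative systems [19], and back-and-forth nudging can fail to identify initial states [9]. Ensemble filters can diverge to machine infinity [12], which was traced to numerical instability in [11], and they can grow exponentially [14]. Blow-up caused by altering a fluid nonlinearity is known outside data assimilation [16, 18]. We know of no earlier proof of finite-time blow-up for a continuous data assimilation scheme applied to a globally well-posed dissipative PDE.

Several ideas in the proof are borrowed. Induction over ever shorter stages appears in Tao's construction [18]. Backward stochastic characteristics come from [10, 4, 8], and our bound on their fluctuations is a form of Evans's adjoint estimate [7]. Lemma 2.7 is related to the motion of particles trapped in shocks [15].

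Section 2 proves the blow-up theorem and compares variants of the scheme. Section 3 treats the zero initial guess and fine networks. Sections 4 and 5 give limitations and conclusions, and Appendix A treats piecewise linear interpolation.

## 2. Continuous Data Assimilation for Burgers' Equation

The *reference solution* $u$ satisfies
$$u_t+uu_x=\mu u_{xx},\qquad \mu>0. \tag{2.1}$$
Let $I$ interpolate values at finitely many sensors, and let $\lambda\ge0$. The general IDDA formula [20, (2.3)] defines the *assimilated solution* $v$ by
$$v_t+ww_x=\mu v_{xx}+\lambda P,\qquad P=I(u-v),\qquad w=v+P. \tag{2.2}$$
Here $P$ is the interpolated discrepancy, written $\tilde d$ in [20]. The corrected state $w$ equals $u$ at every sensor.

For the interpolants considered here, $I:C^0\to W^{1,\infty}$ is bounded. Duhamel's formula therefore gives, for $C^1$ data, a unique maximal solution $v\in C([0,T);C^1)$. It continues as long as $\|v\|_\infty$ stays bounded. For cubic splines $P_{xx}$ is Lipschitz in $x$, so Schauder estimates show that $v$ and $v_x$ are of class $C^{2,1}$ for $t>0$.

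### 2.1. Standing Assumptions

**Assumption 2.1 (Domain).** The domain is $(0,1)$ with homogeneous Dirichlet conditions. The initial states $u_0,v_0$ belong to $C_0^1=\{f\in C^1[0,1]:f(0)=f(1)=0\}$.

**Assumption 2.2 (Sensors and Interpolation).** Exact values of $u$ are observed at $\varepsilon$ and $1-\varepsilon$, where $0<\varepsilon\le1/4$. The interpolant is the natural cubic spline with knots $0,\varepsilon,1-\varepsilon,1$ that vanishes at both walls.

We identify $u,v,w,P$ with their odd $2$-periodic extensions. The extension of $P$ is the periodic $C^2$ cubic spline with knots $\mathbb Z\pm\varepsilon$. Constants written $C$ or $O(\cdot)$ are absolute.

The system has two symmetries. One is the reflection $\mathcal Rf(x)=-f(1-x)$. The other replaces $u$ and $v$ by
$$M^{-1}u(x,t_0+t/M),\qquad M^{-1}v(x,t_0+t/M), \tag{2.3}$$
and $(\mu,\lambda)$ by $(\mu/M,\lambda/M)$.

The following lemma shows that a discrepancy of size $\varepsilon$ at one sensor produces a correction of size one. Put
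$$\psi(x)=x(1-x)^2 .$$

**Lemma 2.3 (Spline Response).** *If $P(\varepsilon)=\varepsilon a$ and $P(1-\varepsilon)=-\varepsilon b$, then*
$$\|P\|_{C^2}\le C(|a|+|b|),\qquad \|(P-a\psi)'\|_{L^\infty(0,1)}\le C(\varepsilon|a|+|b|).$$

*Proof.* Let $N_0=P''(\varepsilon)$, $N_1=P''(1-\varepsilon)$, and $c=-\varepsilon(a+b)/(1-2\varepsilon)$. Continuity of $P'$ gives
$$2(1-\varepsilon)N_0+(1-2\varepsilon)N_1=6(c-a),\qquad (1-2\varepsilon)N_0+2(1-\varepsilon)N_1=6(b-c).$$
Hence $(N_0,N_1)=(-4a,2a)+O(\varepsilon|a|+|b|)$, which gives the first bound. Since $\psi''=-4+6x$, it also gives $\|(P-a\psi)''\|_{L^1(0,1)}\le C(\varepsilon|a|+|b|)$. By Rolle's theorem $(P-a\psi)'$ vanishes somewhere, and the second bound follows. ∎

### 2.2. Blow-Up Theory for Interpolated Discrepancy Data Assimilation

Set
$$\delta=\varepsilon^{3/4},\qquad \theta=\delta^2/\varepsilon=\varepsilon^{1/2},$$
so that $\varepsilon\ll\delta\ll\theta\ll1$. The next definition describes a step of height $2\varepsilon$ about to reach the left sensor.

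**Definition 2.4 (Front).** A function $f\in C_0^1$ is a *front* if

- (F1) $f'\le\delta$ on $[0,1]$;
- (F2) $|f(x)|\le\delta\max\{1-x,\varepsilon\}$ on $[0,1]$;
- (F3) $|f(\varepsilon)|\le\delta^2$;
- (F4) $|f(x)+2\varepsilon|\le\delta(\delta+x)$ on $[\varepsilon+\delta^2,1]$.

For example, let $\chi$ be smooth and nondecreasing, with $\chi=0$ for $x\le\varepsilon$ and $\chi=1$ for $x\ge\varepsilon+\delta^2$. For small $\varepsilon$, the function $-2\varepsilon(1-x)\chi(x)$ satisfies all four conditions strictly. The set of fronts therefore has nonempty interior in $C_0^1$.

**Theorem 2.5 (IDDA Finite-Time Blow-Up).** *There is $\varepsilon_0>0$ such that for each $\varepsilon\le\varepsilon_0$ there are $K_\varepsilon,c_\varepsilon>0$ with the following property. Let Assumptions 2.1–2.2 hold, with arbitrary $\mu>0$, $\lambda\ge0$, and $u_0\in C_0^1$. Suppose that $v_0/M$ is a front, where*
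$$M\ge K_\varepsilon\max\{\mu,\lambda,\|u_0\|_\infty\}.$$
*Then the solution of (2.2) has maximal existence time $T\in(4/M,5/M)$. For all $t<T$ sufficiently close to $T$,*
$$\frac{c_\varepsilon}{T-t}\le\|u(t)-v(t)\|_{L^1(0,1)}\le\|u(t)-v(t)\|_\infty\le\frac{C}{T-t}. \tag{2.4}$$

The theorem follows by iterating one step. Case (B) of that step is used in Section 3.

**Proposition 2.6 (Amplification Step).** *For each sufficiently small $\varepsilon$ there is $\nu>0$ with the following property. Let $0<\mu\le\nu$ and $0\le\lambda\le\nu$, and put $m(t)=u(\varepsilon,t)/\varepsilon$. Suppose that $|u(1-\varepsilon,t)|\le\delta\varepsilon$ on $[0,5]$, and that either*

- *(A) $v_0$ is a front and $|m|\le\delta$ on $[0,5]$, or*
- *(B) $v_0=0$ and $|m(t)-(1+t)^{-1}|\le\delta$ on $[0,5]$.*

*Then there are $\tau\in[4.4,4.6]$ and $A\in[1/8,1/6]$ such that $v$ exists on $[0,\tau]$, with $|v|\le C$ and $v_x\le C$ there. Moreover $\|v(\tau)\|_\infty\ge A$, and $(2\varepsilon/A)\mathcal Rv(\tau)$ is a front.*

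*Proof of Theorem 2.5.*

**Iteration.** Take $K_\varepsilon=\max\{1/\nu,1/(\delta\varepsilon)\}$, $t_0=0$, and $M_0=M$. Suppose that $\mathcal R^nv(t_n)/M_n$ is a front and that $M_n\ge M$. The maximum principle for (2.1) gives
$$|u|\le\delta\varepsilon M_n\quad\text{at both sensors for }t_n\le t\le t_n+5/M_n. \tag{2.5}$$
After reflection and the scaling (2.3), case (A) applies and yields $\tau_n$ and $A_n$. The induction continues with
$$t_{n+1}=t_n+\frac{\tau_n}{M_n},\qquad M_{n+1}=\frac{A_nM_n}{2\varepsilon}\ge\frac{M_n}{16\varepsilon}.$$
For small $\varepsilon$ we obtain $t_n\uparrow T\in(4/M,5/M)$ and $T-t_n\le5/M_n$. Also $\|v(t_{n+1})\|_\infty\ge M_n/8\to\infty$.

**Upper bound.** On $[t_n,t_{n+1}]$, both $|v|$ and $v_x$ are at most $CM_n\le C/(T-t)$.

**Lower bound.** Let $N(t)=\|v(t)\|_\infty+\|u_0\|_\infty+\lambda$. By Lemma 2.3, $|v_t+wv_x-\mu v_{xx}|\le C_\varepsilon N^2$. Hence $N(t')\le N(t)+C_\varepsilon\int_t^{t'}N^2$ for $t<t'<T$. Since $N$ is unbounded, this forces $N(t)\ge1/(C_\varepsilon(T-t))$.

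Finally, suppose that $|v(x_0)|=H$ and $v_x\le S$. Then $|v(x)|\ge H-S|x-x_0|$ on one side of $x_0$. Because $v$ vanishes at the walls, $\|v\|_{L^1}\ge H^2/(2S)$. These bounds and the boundedness of $u$ give (2.4). ∎

### 2.3. Proof of the Amplification Step

We choose $\varepsilon$ small first, and then $\nu$ small in terms of $\varepsilon$. The symbol $o(1)$ denotes a quantity that tends to zero with $\nu$ for fixed $\varepsilon$, uniformly over all solutions allowed in Proposition 2.6. It can therefore be absorbed into any power of $\varepsilon$.

**Stopping time.** Define $a,q,\sigma,R$ by
$$a(t)=\frac{P(\varepsilon,t)}{\varepsilon},\qquad \sigma=a-q,\qquad \dot q=\sigma^2,\quad q(0)=0,\qquad R(t)=\exp\int_0^t\sigma .$$
Let $\tau$ be the supremum of the times $t\le5$ up to which $v$ and $q$ exist and satisfy
$$|a|+q<5,\qquad |v(1-\varepsilon,\cdot)|<2\delta\varepsilon. \tag{2.6}$$
Both inequalities hold initially, so $\tau>0$. All estimates below are for times up to $\tau$. We have $C^{-1}\le R\le C$, and Lemma 2.3 gives
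$$\|P\|_{C^2}\le C,\qquad P=a\psi+r\ \text{ on }[0,1],\qquad |r_x|\le C\delta,\quad r(0)=r(1)=0. \tag{2.7}$$

**Basic bounds.** Let $\mathcal L=\partial_t+w\partial_x-\mu\partial_x^2$. Then
$$\mathcal Lv=-wP_x+\lambda P,\qquad \mathcal Lv_x=-(v_x+P_x)^2-wP_{xx}+\lambda P_x. \tag{2.8}$$
Applying the maximum principle to these equations in turn gives
$$|v|\le C,\qquad v_x\le C. \tag{2.9}$$
In particular, $v$ and $q$ exist slightly beyond $\tau$.

**The potential.** Define
$$V(x,t)=\int_0^xv_0+\int_0^t\Big(\mu v_x-\tfrac12w^2+\lambda\int_0^xP\Big)\,dt'.$$
Then $V_x=v$, $|V(\cdot,0)|\le\delta$, and $\mathcal LV=\frac12(v^2-P^2)+o(1)$. Along any $C^1$ curve $\gamma$, the bound (2.9) and the inequality $\dot\gamma w-\frac12w^2\le\frac12\dot\gamma^2$ give
$$\frac{d}{dt}V(\gamma(t),t)\le\tfrac12\dot\gamma^2-\dot\gamma\,P(\gamma,t)+o(1). \tag{2.10}$$

On $[1-\varepsilon,1]$, conditions (2.6), (2.9), and $v(1,t)=0$ imply $|v|+|w|\le C\varepsilon$. Therefore
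$$\frac d{dt}\int_{1-\varepsilon}^1V=-\frac12\int_{1-\varepsilon}^1w^2+o(1)=O(\varepsilon^3).$$
The mean of $V$ over this cell thus remains $O(\delta)$, and
$$|V(1-z,t)|\le C(\delta+z),\qquad 0\le z\le1. \tag{2.11}$$

We next show that the left sensor holds the spline amplitude nearly constant.

**Lemma 2.7 (The Left Sensor).** *On $[0,1]\times[0,\tau]$ we have $|a|+q\le9/2$ and $|v|\le C(x+\varepsilon)$. Moreover,*
$$\|a-1\|_{L^2(0,\tau)}\le C\varepsilon^{1/4}. \tag{2.12}$$

*Proof.*

**Barriers.** Put $y=v+q\psi$ on $[0,1]$, so that $w=y+\sigma\psi+r$. By (2.8),
$$\mathcal Ly+\sigma\psi'y=\sigma^2\psi(1-\psi')-\sigma\psi'r-wr_x+o(1). \tag{2.13}$$
Since $1-\psi'=x(4-3x)\ge0$, the right side is at least $-C\delta$. Also $y=0$ at the walls and $y(\cdot,0)\ge-\delta$. Thus $y\ge-C\delta$, while (2.9) gives $y\le Cx$.

Let $\omega^2=x^2+\delta^2$. We now have $|y|+|w|\le C\omega$ and $|r|\le C\delta x$. So (2.13) yields
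$$|\mathcal L(Ry)|=R\,|\mathcal Ly+\sigma y|\le C\omega^2 .$$
For a large absolute $k$ and $\mu\le\delta^2$,
$$\mathcal L(e^{kt}\omega^2)=e^{kt}(k\omega^2+2xw-2\mu)\ge\omega^2 .$$
In case (A), conditions (F1) and (F4) give $-2\varepsilon-3\omega^2\le v_0\le\omega^2$. Comparison therefore proves
$$-2\varepsilon-C_1\omega^2\le Ry\le C_1\omega^2 \tag{2.14}$$
with an absolute $C_1$. In case (B) the same holds without the term $2\varepsilon$. Together with $v\le Cx$, this gives $|v|\le C(x+\varepsilon)$.

At the sensor we have $\omega^2\le2\varepsilon\theta$ and
$$y(\varepsilon,t)=\varepsilon(m-\sigma)+O(\varepsilon^2). \tag{2.15}$$
In case (B) it follows that $\sigma=(1+t)^{-1}+O(\theta)$. Then $q=t/(1+t)+O(\theta)$ and $a=1+O(\theta)$, which proves the lemma in that case.

Assume (A) from now on. Then $-C\theta\le\sigma\le2/R+C\theta$, so $\sigma^2\le2\sigma/R+C\theta$. Since
$$\int_0^t\frac{\sigma}{R}=1-\frac1{R(t)}, \tag{2.16}$$
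we get $q\le2-2/R+C\theta$ and $|a|\le2+C\theta$. Only (2.12) remains.

**Steepness of the trapped shock.** Write (2.14) as $\underline v\le v\le\overline v$, where
$$\overline v=-q\psi+C_1\omega^2/R,\qquad \underline v=-q\psi-(2\varepsilon+C_1\omega^2)/R.$$
These functions have bounded derivatives $\partial_t,\partial_x,\partial_x^2$. Put
$$F=(\overline v-v)(v-\underline v)\ge0,\qquad Z=2\mu v_x+(1+\theta)F.$$
The product rule $\mathcal L(fg)=f\mathcal Lg+g\mathcal Lf-2\mu f_xg_x$ and (2.8) give, for $\mu\le\theta$,
$$\mathcal LZ\ge2\theta\mu v_x^2-C\mu|v_x|-C\ge\theta\mu v_x^2-C.$$

Let $\zeta=t^{-1}+x^{-2}+(1-x)^{-2}$. Then $\zeta\ge1$, $|\mathcal L\zeta|\le C\zeta^2$, and $\zeta\to\infty$ at the parabolic boundary. At a negative minimum of $Z+\mu^{1/3}\zeta$ we would have $2\mu v_x<-\mu^{1/3}\zeta$, and hence
$$0\ge\mathcal L(Z+\mu^{1/3}\zeta)\ge\big(\tfrac14\theta\mu^{-1/3}-C\big)\zeta^2 .$$
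This is impossible for small $\nu$, so $Z\ge-\mu^{1/3}\zeta$. By (2.15), $F(\varepsilon,t)=\varepsilon^2[\sigma(2/R-\sigma)+O(\theta)]$. Thus
$$2\mu v_x(\varepsilon,t)\ge-\varepsilon^2\big[\sigma(2/R-\sigma)+C\theta\big]\qquad\text{for }t\ge\mu^{1/6}. \tag{2.17}$$

**Lower bound for the potential.** Let $Y=V+qx^2/2$. Since $w(\varepsilon,t)=\varepsilon m$, inequality (2.17) gives
$$Y_t(\varepsilon,t)\ge\varepsilon^2(\sigma^2-\sigma/R-C\theta)\qquad\text{for }t\ge\mu^{1/6}.$$
Earlier times contribute $o(1)$. Indeed, $V_t-\mu V_{xx}$ is bounded and $V(\cdot,0)$ is Lipschitz, so $|V(x,t)-V(x,0)|\le C(t+\sqrt{\mu t})$. By (F1) and (F3), $Y(\varepsilon,0)\ge-2\varepsilon^2\theta$. Hence
$$\varepsilon^{-2}Y(\varepsilon,\tau)\ge\int_0^\tau\Big(\sigma^2-\frac\sigma R\Big)-C\theta. \tag{2.18}$$

**Upper bound for the potential.** For $c\in\{0,2\}$ take
$$\gamma(t)=\varepsilon R(t)\Big(\frac1{R(\tau)}+c\int_t^\tau R^{-2}\Big).$$
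Then $\gamma(\tau)=\varepsilon$, $0<\gamma\le C\varepsilon$, and $\dot\gamma-\sigma\gamma=-c\varepsilon/R$. On this curve $P=a\gamma+O(\varepsilon\delta)$, so (2.10) gives
$$\frac d{dt}Y(\gamma,t)\le\tfrac12(\dot\gamma-\sigma\gamma)^2+C\varepsilon^2\theta .$$
Conditions (F1) and (F4) give $V(\gamma(0),0)\le-c\varepsilon(\gamma(0)-\varepsilon)+C\varepsilon^2\theta$ for both values of $c$. Integrating and using (2.16), we find
$$\varepsilon^{-2}Y(\varepsilon,\tau)\le\int_0^\tau\Big(\frac{c\sigma}R-\frac{c^2}{2R^2}\Big)+C\theta .$$

Average this over $c=0$ and $c=2$, and compare with (2.18). The result is
$$\int_0^\tau(\sigma-1/R)^2\le C\theta .$$
By (2.16), $a-1=(\sigma-1/R)+\int_0^t\sigma(\sigma-1/R)$, and (2.12) follows. ∎

Call a point $x$ *regular* if $v_x(x,\tau)\ge-\mu^{-1/2}$. Since $v$ is bounded, every interval of length $C\sqrt\mu$ contains a regular point.

**Lemma 2.8 (Approximate Characteristics).** *For each regular $x$ there is a continuous path $X:[0,\tau]\to\mathbb R$ with $X(\tau)=x$ such that, with $\Pi(t)=v(X(t),t)$,*
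$$\begin{aligned}
X(t)&=X(0)+\int_0^t(\Pi+P)+o(1),\\
\Pi(t)&=\Pi(0)-\int_0^t(\Pi+P)P_x+o(1),\\
V(x,\tau)&=V(X(0),0)+\tfrac12\int_0^\tau(\Pi^2-P^2)+o(1).
\end{aligned} \tag{2.19}$$
*Here $P$ and $P_x$ are evaluated along the path, and the errors are uniform in $t$. If $1/2\le x\le1-\varepsilon/2$, the path stays in $(0,1)$.*

*Proof.* Let $B$ be a Brownian motion, and solve $d\Xi_s=-w(\Xi_s,\tau-s)\,ds+\sqrt{2\mu}\,dB_s$ with $\Xi_0=x$. Itô's formula reads
$$f(\Xi_s,\tau-s)=f(x,\tau)-\int_0^s\mathcal Lf+\sqrt{2\mu}\int_0^sf_x\,dB .$$
First take $f=v_x$ and let $s\uparrow\tau$. We have $-\mathcal Lv_x\ge\frac12v_x^2-C$ and $v_x\le C$. Regularity of $x$ then gives $\mathbb E\int_0^\tau v_x^2\le C\mu^{-1/2}$.

Next take $f=x$, $v$, and $V$. By Doob's inequality, each martingale term has expected squared supremum at most $C\mu^{1/2}$. So on some sample path all three are bounded by $C\mu^{1/4}$. For that path, $X(t)=\Xi_{\tau-t}$ satisfies (2.19).

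The vector field in (2.19) is Lipschitz for bounded $\Pi$, and it vanishes at $(j,0)$ for $j=0,1$. Grönwall's inequality gives, for all $t,t'\in[0,\tau]$,
$$|X(t)-j|+|\Pi(t)|\le C\big(|X(t')-j|+|\Pi(t')|\big)+o(1). \tag{2.20}$$
If $X(t')=j$, then $\Pi(t')=0$ and so $|x-j|=o(1)$. This proves the last claim. ∎

The next lemma shows that the arriving shock has no intermediate plateau and is flat behind the jump up to $O(\delta+z)$. This accuracy is better than that of (2.12), and it keeps errors from accumulating between steps.

**Lemma 2.9 (The Right Sensor).** *There is an absolute $z_0>0$ such that every regular point $x=1-z$ with $\varepsilon/2\le z\le z_0$ is of one of two types.*

- *Type 0: $|v(x,\tau)|\le0.01$. If also $z\le\frac54\varepsilon$, then $|v(x,\tau)|\le\frac32\delta\varepsilon$.*
- *Type 1: $|v(x,\tau)-\frac4{27}|\le0.01$ and $|\tau-\frac92|\le0.01$.*

*Any two points of type 1 satisfy $|v(1-z,\tau)-v(1-z',\tau)|\le C(\delta+z+z')$.*

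*Proof.*

**A model flow.** Extend $\psi$ from $[0,1]$ to a fixed function in $C_c^\infty(\mathbb R)$. For a continuous function $\alpha(t)$ with $|\alpha|\le5$, consider
$$\dot X=\Pi+\alpha\psi(X),\qquad \dot\Pi=-(\Pi+\alpha\psi(X))\,\alpha\psi'(X). \tag{2.21}$$
Let $G_\alpha(x,p,t)$ be the value $\Pi(0)$ on the solution that passes through $(x,p)$ at time $t\le5$. On bounded sets, the variational equations give
$$|\nabla_{x,p}G_\alpha|\le C,\qquad |\nabla_{x,p}(G_\alpha-G_1)|\le C\|\alpha-1\|_{L^1(0,t)} .$$

For $\alpha=1$ the quantity $W=\Pi+\psi(X)$ is conserved. Thus $G_1=W-\psi(x-tW)$ with $W=p+\psi(x)$, and
$$\partial_pG_1=1+t\psi'(x-tW).$$
Since $\psi'(1)=\psi'(1/3)=0$, this equals $1$ at $(1,0,t)$ and at $(1,\frac4{27},\frac92)$. Fix an absolute $\rho\le0.01$ so that $\partial_pG_1\ge3/4$ on both boxes
$$\mathcal B_0=\{|x-1|\le\rho,\ |p|\le\rho,\ 0\le t\le5\},$$
$$\mathcal B_1=\{|x-1|\le\rho,\ |p-\tfrac4{27}|\le\rho,\ |t-\tfrac92|\le\rho\}.$$
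By (2.12), $\partial_pG_a\ge1/2$ on their slices at $t=\tau$.

**Two possible states.** Let $p=v(x,\tau)$, take the path of Lemma 2.8, and put $\xi=X(0)$. By (F2), $|\Pi(0)|\le\delta$. By (2.7), (2.12), and Grönwall's inequality, the path is within $C\varepsilon^{1/4}$ of
$$X^0(t)=\xi+t\psi(\xi),\qquad \Pi^0(t)=\psi(\xi)-\psi(X^0(t)).$$
The endpoint conditions, the last line of (2.19), and (2.11) now show that
$$p-\psi(\xi),\qquad 1-\xi-\tau\psi(\xi),\qquad \tfrac12\tau\psi(\xi)^2-\int_\xi^1\psi$$
are all $O(\varepsilon^{1/4}+z)$.

With $s=1-\xi$, the last two expressions vanish exactly when
$$s=\tau s^2(1-s),\qquad \tfrac12\tau s^4(1-s)^2=\tfrac13s^3-\tfrac14s^4 .$$
The solutions are $s=0$ and $(s,\tau)=(\frac23,\frac92)$. The corresponding values of $\psi(\xi)$ are $0$ and $\frac4{27}$. By compactness of $[0,1]\times[0,5]$, we have $(x,p,\tau)\in\mathcal B_0\cup\mathcal B_1$ once $z_0$ and $\varepsilon$ are below absolute thresholds. The box defines the type.

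**Flatness.** By (2.7), the path solves the integral form of (2.21) with $\alpha=a$ up to an error $O(\delta)$. Hence $|G_a(x,p,\tau)|\le C\delta$. The bounds $\partial_pG_a\ge1/2$ and $|\partial_xG_a|\le C$ give the assertion about two points of type 1. Since $G_a(1,0,\tau)=0$, they also give $|p|\le C(\delta+z)$ at points of type 0.

**Type 0 near the sensor.** Let $z\le\frac54\varepsilon$, and put $D=\max\{\varepsilon,\sup(1-X)\}$ and $E=\sup|\Pi|$. By (2.20), $D+E\le C\delta$. Along the path, (2.7) then gives $|P_x|\le C\delta$ and $|P|\le C\delta D$. From (F2) and (2.19),
$$E\le\delta D+C\delta(E+\delta D)+o(1),\qquad D\le\tfrac54\varepsilon+C(E+\delta D)+o(1).$$
Therefore $|p|\le E\le\frac54\delta\varepsilon(1+C\delta)+o(1)\le\frac32\delta\varepsilon$. ∎

*Proof of Proposition 2.6.*

**The shock arrives.** Suppose that $\tau=5$. Apply (2.10) to $\gamma(t)=\frac13+\frac{2t}{15}$. By (2.7) and (2.12),
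$$V(1,5)\le\frac2{45}-\int_{1/3}^1\psi+C\varepsilon^{1/4}=-\frac2{405}+C\varepsilon^{1/4}.$$
This contradicts (2.11), so $\tau<5$. By Lemma 2.7, it is the second inequality in (2.6) that fails at $\tau$. Thus $|v(1-\varepsilon,\tau)|=2\delta\varepsilon$.

**Its height.** Choose regular points $x_-\le1-\varepsilon\le x_+$ within $C\sqrt\mu$ of the sensor. By (2.9),
$$v(x_+,\tau)-o(1)\le v(1-\varepsilon,\tau)\le v(x_-,\tau)+o(1).$$
Lemma 2.9 gives $v(x_+,\tau)\ge-\frac32\delta\varepsilon$, so the sensor value is $+2\delta\varepsilon$. It follows that $x_-$ is of type 1. Set $A=v(x_-,\tau)$. Then $A$ and $\tau$ lie in the stated intervals.

**Its profile.** We claim that
$$|v(1-z,\tau)-A|\le C(\delta+z)\qquad\text{for }\varepsilon+\delta^2\le z\le1. \tag{2.22}$$
The lower bound follows from $v_x\le C$, since $1-z\le x_-$. The upper bound is immediate for $z\ge z_0/2$. For smaller $z$, choose a regular point $x'$ within $C\sqrt\mu$ to the left of $1-z$. Then $v(1-z,\tau)\le v(x',\tau)+o(1)$. Lemma 2.9 gives $v(x',\tau)\le A+C(\delta+z)$ for either type, which proves (2.22).

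**The new front.** Let $f(z)=-(2\varepsilon/A)v(1-z,\tau)$. By (2.9), Lemma 2.7, and the sensor value,
$$f'\le C\varepsilon,\qquad |f(z)|\le C\varepsilon(1-z+\varepsilon),\qquad |f(\varepsilon)|\le C\delta\varepsilon^2 .$$
By (2.22), $|f(z)+2\varepsilon|\le C\varepsilon(\delta+z)$ for $z\ge\varepsilon+\delta^2$. All these constants are absolute, and $\varepsilon/\delta\to0$. So $f$ satisfies (F1)–(F4) for small $\varepsilon$. ∎

### 2.4. Comparison and Interpretation

**Comparison with interpolated AOT.** Additive nudging has the advection term $vv_x$. For nonsmooth interpolants, [20] recommends the reduced IDDA term $(v+P)v_x$ and uses it in its Burgers experiment. Both schemes have the form $v_t+cv_x=\mu v_{xx}+\lambda P$. The maximum principle gives
$$\|v(t)\|_\infty\le\|v_0\|_\infty+\lambda\|I\|_{C^0\to C^0}\int_0^t\big(\|u\|_\infty+\|v\|_\infty\big).$$
Both are therefore global, including for the splines and data of Theorem 2.5.

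**Comparison with piecewise linear interpolation.** In [20], the full advection term is used with cubic splines and avoided with piecewise linear interpolants, whose derivatives jump. For global existence of the continuous Burgers problem, the less smooth interpolant is the safer one.

**Theorem 2.10 (Absorbing Ball for Linear Interpolation).** *On $\mathbb R/\mathbb Z$, let $I$ be piecewise linear interpolation on any finite nonempty set of sensors. Let $\mu,\lambda>0$ and $u_0,v_0\in C^1$. Choose $U>0$ with $\|u(t)\|_\infty+\|u_x(t)\|_\infty\le U$ for all $t$, and put $\beta=2\mu/U^2$. Then the solution of (2.2) is global, and*
$$\limsup_{t\to\infty}\|u(t)-v(t)\|_\infty\le\frac2\beta\Big(\log2+\frac{(1+\lambda\beta)^2}{2\lambda\beta}\Big).$$

The bound depends on neither the network nor the initial guess. The proof is in Appendix A.

**Conceptual summary.** A shock of height $2\varepsilon$ is trapped at the left sensor, where the discrepancy becomes about $\varepsilon$. The spline turns this into the profile $\psi$. Burgers dynamics then carries a shock of height about $4/27$ to the other sensor in time about $9/2$. Each crossing multiplies the amplitude by roughly $2/(27\varepsilon)$ and shortens the next crossing by the same factor. Relative to advection, viscosity and nudging become weaker at every step.

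## 3. Examples

### 3.1. The Zero Initial Guess

The experiments in [20] start from $v_0=0$. This choice does not prevent blow-up. Let
$$\phi(x)=\frac1\pi\sin(\pi x)\cos^{10}\Big(\frac{\pi x}2\Big).$$

**Theorem 3.1 (Blow-Up from Rest).** *Let Assumptions 2.1–2.2 hold with $\varepsilon$ sufficiently small. There is $K'_\varepsilon$ such that, if $u_0=M\phi$, $v_0=0$, and $M\ge K'_\varepsilon\max\{\mu,\lambda\}$, then $v$ blows up at a time $T\in(4/M,5/M)$ and satisfies (2.4).*

*Proof.* By (2.3) we may take $M=1$, with $\mu$ and $\lambda$ as small as needed. A primitive of $\phi$ is $\Phi(\xi)=-(3\pi^2)^{-1}\cos^{12}(\pi\xi/2)$. The Cole–Hopf formula [13] states that
$$u(x,t)=\frac{\int_{\mathbb R}\phi(\xi)e^{-H_x(\xi)/(2\mu t)}\,d\xi}{\int_{\mathbb R}e^{-H_x(\xi)/(2\mu t)}\,d\xi},\qquad H_x(\xi)=t\Phi(\xi)+\tfrac12(x-\xi)^2 .$$

For $j\in\{0,1\}$ and $t\le5$ we have $H_j(\xi)-H_j(j)\ge(\xi-j)^2/12$. For $j=0$ this holds because $0$ minimizes $\Phi$. For $j=1$ it follows from $\sin^{12}\vartheta\le\vartheta^2$.

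If $|x-j|=\varepsilon$, every minimizer of $H_x$ therefore lies within $12\varepsilon$ of $j$. There $H_x$ is strictly convex, so the minimizer is unique and solves $\xi+t\phi(\xi)=x$. By compactness, the weights concentrate at this minimizer as $\mu\to0$, uniformly for $0<t\le5$. Since $\phi(\xi)=\xi+O(|\xi|^3)$ near $0$ and $\phi(\xi)=O(|\xi-1|^3)$ near $1$,
$$u(\varepsilon,t)=\frac\varepsilon{1+t}+O(\varepsilon^3)+o(1),\qquad u(1-\varepsilon,t)=O(\varepsilon^3)+o(1).$$

Case (B) of Proposition 2.6 now supplies the first step, with $t_1\le4.6$ and $M_1\ge1/(16\varepsilon)$. For $n\ge1$, the intervals in (2.5) lie in $[0,5]$. On that interval both sensor values are at most $2\varepsilon\le\delta\varepsilon M_n$ in absolute value. So (2.5) holds, and the proof of Theorem 2.5 applies. ∎

### 3.2. Arbitrarily Fine Periodic Networks

**Corollary 3.2 (Refinement Does Not Prevent Blow-Up).** *Fix a sufficiently small $\varepsilon$, and let $\mu>0$ and $\lambda\ge0$. For $h=1/(2n)$ with $n\ge1$, place sensors at $(j\pm\varepsilon)h$ on $\mathbb R/\mathbb Z$, and let $I$ be periodic cubic spline interpolation. Then*
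$$\|f-If\|_{L^2}\le C\varepsilon^{-1/2}h\,\|f'\|_{L^2}\qquad\text{for all }f\in H^1. \tag{3.1}$$
*Nevertheless, for every $n$, the solution of (2.2) blows up in finite time*

1. *for $u\equiv0$ and some smooth $v_0$;*
2. *for $v_0=0$ and $u_0=Mh\,\phi(x/h)$, whenever $M\ge K'_\varepsilon\max\{\mu/h^2,\lambda\}$.*

*Proof.* Take the odd periodic solutions of Theorems 2.5 and 3.1 with viscosity $\mu/h^2$. For the first, use the smooth front given after Definition 2.4. By uniqueness of the periodic spline, $hu(x/h,t)$ and $hv(x/h,t)$ solve (2.1)–(2.2) on the stated network.

For (3.1), let $\ell_k$ be the cell lengths, $\Delta_k$ the divided differences of $f$, and $s_k$ the slopes of $If$ at the sensors. Adjacent lengths sum to $h$, so the spline equations [5] read
$$\ell_ks_{k-1}+2hs_k+\ell_{k-1}s_{k+1}=3(\ell_k\Delta_{k-1}+\ell_{k-1}\Delta_k).$$
The off-diagonal part has row and column sums $h$. Hence $\sum s_k^2\le C\sum\Delta_k^2$. On cell $k$ we have $|(If)'|\le C(|s_k|+|s_{k+1}|+|\Delta_k|)$. Therefore
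$$\|(If)'\|_{L^2}^2\le Ch\sum\Delta_k^2\le C\varepsilon^{-1}\|f'\|_{L^2}^2 .$$
The Poincaré inequality on each cell gives (3.1). ∎

These networks satisfy the dissipation, interpolation, and exact-data assumptions of [20], with constants independent of $h$. For any fixed Lipschitz constant $L$ and any $\lambda>0$, the parameter window of [20, Theorem 2.7] contains $\lambda$ once $h$ is small. That theorem is conditional on its Lipschitz assumption and is not contradicted. The corollary shows that bounds on the physical solution cannot replace the assumption. In particular, no threshold $h\le h_0$ depending only on $\mu$, $\lambda$, $u$, and the interpolation constant guarantees global existence for all initial guesses.

## 4. Limitations and Future Directions

### 4.1. Theoretical Limitations

The threshold $\varepsilon_0$ is absolute, but we have not computed it. The results do not cover uniform networks. The parameters $\mu$ and $\lambda$ are fixed before the data, and the required amplitude grows with both. Blow-up holds for an open set of guesses in the Dirichlet problem, whereas the periodic examples have reflection symmetry.

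### 4.2. Practical Considerations

For Burgers advection on a clustered network, Section 2.4 gives two ways to guarantee global existence. One can use the reduced term $(v+P)v_x$ even when the interpolant is smooth. One can also keep the full term and interpolate linearly. A blow-up seen with the full spline scheme may belong to the continuous equation, in which case smaller time steps will not remove it.

### 4.3. Extensions and Future Research

The proof relies on scalar maximum principles and on the dominance of advection at large amplitude. It does not cover the KPP–Burgers, Kuramoto–Sivashinsky, or Navier–Stokes examples of [20]. It would be especially useful to know whether IDDA with point data is always global for the two-dimensional Navier–Stokes equations.

## 5. Summary and Conclusions

Inserting exact observations into the nonlinearity of a globally well-posed PDE can create a singularity. For the viscous Burgers equation with cubic splines on the clustered networks studied here, IDDA can amplify a shock infinitely often in finite time. The error then grows like $(T-t)^{-1}$. At sufficiently large amplitude, this happens from the zero initial guess and on arbitrarily fine networks. Additive nudging, the reduced advection term, and piecewise linear interpolation with positive nudging all give global solutions on the same periodic networks.

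## Appendix A. Global Bounds for Piecewise Linear IDDA

*Proof of Theorem 2.10.* Put $g=v-u$, $e=g-Ig$, and $s=g_x$. Then
$$g_t+(ue)_x+ee_x=\mu g_{xx}-\lambda Ig .$$
The function $e$ vanishes at the sensors. On each cell, $e_x$ is $s$ minus its cell average. On compact time intervals of existence, $s$ is bounded and $g_t,g_{xx}\in L^2_{t,x}$.

Let $E=\exp(\beta s)$ and $J=\int E$. For almost every $t$,
$$\dot J=-\mu\beta^2\int Es_x^2+\beta\int E_x\big[(ue)_x+ee_x+\lambda Ig\big].$$

**Quadratic term.** Integrating by parts twice on each cell gives
$$\beta\int E_x\,ee_x=-\beta\int Ee_x^2+\int Ee_x .$$

**Nudging term.** Since $(Ig)_x=s-e_x$,
$$\beta\lambda\int E_x\,Ig=-\lambda\int E\log E+\lambda\beta\int Ee_x .$$

**Reference term.** On a cell $Q$ we have $|e|\le\int_Q(e_x)_+$. On $Q$, both $E$ and $(e_x)_+^2$ are nondecreasing functions of $s$. The Cauchy–Schwarz inequality and Chebyshev's integral inequality give
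$$\int_QEe^2\le|Q|\int_QE\int_Q(e_x)_+^2\le|Q|^2\int_QEe_x^2 .$$
Hence $\int E\,|(ue)_x|^2\le U^2\int Ee_x^2$. By Young's inequality and the choice of $\beta$,
$$\beta\int E_x(ue)_x\le\mu\beta^2\int Es_x^2+\frac\beta2\int Ee_x^2 .$$

**Combining terms.** Let $\Lambda=(1+\lambda\beta)^2/(2\beta)$. Completing the square and applying Jensen's inequality, we obtain
$$\dot J\le\int E\Big[-\frac\beta2e_x^2+(1+\lambda\beta)e_x\Big]-\lambda\int E\log E\le\Lambda J-\lambda J\log J .$$
Thus $\log J(t)\le\Lambda/\lambda+\exp(-\lambda t)\log J(0)$. A second use of Jensen's inequality gives
$$\operatorname{osc}g\le\int s_+\le\beta^{-1}\log(1+J).$$

The mean $\bar g$ satisfies $\frac{d}{dt}\bar g=-\lambda\int Ig$, and $|\int Ig-\bar g|\le\operatorname{osc}g$. So $\|g\|_\infty$ stays bounded, and the solution is global. Finally,
$$\limsup_{t\to\infty}\|g\|_\infty\le2\limsup_{t\to\infty}\operatorname{osc}g\le\frac2\beta\Big(\log2+\frac\Lambda\lambda\Big).\qquad∎$$

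## References

1. A. Azouani, E. Olson, and E. S. Titi, *Continuous data assimilation using general interpolant observables*, J. Nonlinear Sci. 24 (2014), 277–304.
2. E. Carlson, *A study of varying strengths of enforcing correction to data in data assimilation schemes*, arXiv:2612.44010.
3. E. Carlson, A. Farhat, V. R. Martinez, and C. Victor, *Determining modes, state reconstruction, and intertwinement: Existence of self-synchronizing intertwinements*, arXiv:2512.06720.
4. P. Constantin and G. Iyer, *A stochastic Lagrangian representation of the three-dimensional incompressible Navier–Stokes equations*, Comm. Pure Appl. Math. 61 (2008), 330–345.
5. C. de Boor, *A Practical Guide to Splines*, Springer, 1978.
6. G. Del Sarto, M. Hieber, F. Palma, and T. Zöchling, *Continuous data assimilation for semilinear parabolic equations: A general approach by evolution equations*, arXiv:2602.20769.
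7. L. C. Evans, *Adjoint and compensated compactness methods for Hamilton–Jacobi PDE*, Arch. Ration. Mech. Anal. 197 (2010), 1053–1088.
8. G. L. Eyink and T. D. Drivas, *Spontaneous stochasticity and anomalous dissipation for Burgers equation*, J. Stat. Phys. 158 (2015), 386–432.
9. A. Farhat, E. S. Titi, and C. Victor, *A critical note on back-and-forth data assimilation nudging algorithm*, arXiv:2604.20058.
10. W. H. Fleming, *The Cauchy problem for a nonlinear first order partial differential equation*, J. Differential Equations 5 (1969), 515–530.
11. G. A. Gottwald and A. J. Majda, *A mechanism for catastrophic filter divergence in data assimilation for sparse observation networks*, Nonlin. Processes Geophys. 20 (2013), 705–712.
12. J. Harlim and A. J. Majda, *Catastrophic filter divergence in filtering nonlinear dissipative systems*, Commun. Math. Sci. 8 (2010), 27–43.
13. E. Hopf, *The partial differential equation $u_t+uu_x=\mu u_{xx}$*, Comm. Pure Appl. Math. 3 (1950), 201–230.
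14. D. Kelly, A. J. Majda, and X. T. Tong, *Concrete ensemble Kalman filters with rigorous catastrophic filter divergence*, Proc. Natl. Acad. Sci. USA 112 (2015), 10589–10594.
15. K. Khanin and A. Sobolevski, *On dynamics of Lagrangian trajectories for Hamilton–Jacobi equations*, Arch. Ration. Mech. Anal. 219 (2016), 861–885.
16. A. Larios and E. S. Titi, *Global regularity vs. finite-time singularities: Some paradigms on the effect of boundary conditions and certain perturbations*, arXiv:1401.1534.
17. E. Olson and E. S. Titi, *Determining modes for continuous data assimilation in 2D turbulence*, J. Stat. Phys. 113 (2003), 799–840.
18. T. Tao, *Finite time blowup for an averaged three-dimensional Navier–Stokes equation*, J. Amer. Math. Soc. 29 (2016), 601–674.
19. E. S. Titi and C. Victor, *On the inadequacy of nudging data assimilation algorithms for non-dissipative systems*, arXiv:2411.08273.
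20. T. Wu, H. Godinez, V. Gyrya, and J. M. Hyman, *Interpolated discrepancy data assimilation for PDEs with sparse observations*, arXiv:2510.24944.
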